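\documentclass[oneside,american]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{url}
\usepackage{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AT}{A^{\mathsf{T}}}
\newcommand{\AM}{A^{\mathsf{M}}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}
\title[Optimal efficiency of M\"obius samplers]{Optimal efficiency of M\"obius samplers for the von Mises--Fisher distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ulrich--Wood sampler for the von Mises--Fisher distribution applies a hyperbolic translation to a uniform point of the sphere. Its worst-case acceptance probability lies between $0.657$ and $0.708$. This note asks how much can be gained by replacing the uniform law with an arbitrary law which does not depend on the concentration. For translations along the mean direction, the optimal worst-case acceptance probability is given by an exact integral formula in every dimension. For these translations, and also for the full M\"obius group, the optimum always lies between $0.81$ and $0.858$, and tends to $(1+\log2/\sqrt{2\pi e})^{-1}=0.85636\ldots$ as the dimension grows.
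\end{abstract}

\maketitle

\section{The von Mises--Fisher envelope problem}

Fix an integer $n\geq1$ and a point $\mu\in\mathbb{S}^{n}\subset\R^{n+1}$. Let $\pi_{0}$ be the uniform law on $\mathbb{S}^{n}$, and for $\kappa\geq0$ let $\pi_{\kappa}$ be the von Mises--Fisher law,
\[
\frac{\mathrm{d}\pi_{\kappa}}{\mathrm{d}\pi_{0}}(x)=\frac{\exp(\kappa\mu^{\top}x)}{Z_{n}(\kappa)}.
\]
Following Power \cite{power}, define the hyperbolic coordinate $\Psi$ of a point $X$ about $\mu$ by $T=\mu^{\top}X=\tanh\Psi$. Under $\pi_{\kappa}$, the direction of $X-T\mu$ is uniform and independent of $\Psi$, which has density
\[
p_{\kappa}(\psi)=\frac{c_{n}\exp(\kappa\tanh\psi)}{Z_{n}(\kappa)(\cosh\psi)^{n}},\qquad c_{n}=\frac{\Gamma\left(\frac{n+1}{2}\right)}{\sqrt{\pi}\,\Gamma\left(\frac{n}{2}\right)}.
\]
This density is strictly unimodal. We write $\psi_{0}=\psi_{0}(\kappa)$ for its mode, and put $r=\tanh\psi_{0}$ and $s=r^{2}$. Then
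\[
\kappa(1-s)=nr,\qquad r':=\frac{\mathrm{d}r}{\mathrm{d}\kappa}=\frac{(1-s)^{2}}{n(1+s)},
\]
so that $s\in[0,1)$ can be used as a parameter in place of $\kappa$.

The addition formulae for $\tanh$ and $\cosh$ give
\begin{equation}
p_{\kappa}(\psi_{0}+\xi)=p_{0}(\xi)\,\frac{\exp(-n\chi(r\tanh\xi))}{\alpha_{n}(\kappa)},\qquad\chi(u)=\log(1+u)-\frac{u}{1+u},\label{eq:centred}
\end{equation}
where $\alpha_{n}(\kappa)=Z_{n}(\kappa)e^{-\kappa r}(1-s)^{-n/2}$. Since $\chi\geq0=\chi(0)$, rejection sampling from $p_{0}(\cdot-\psi_{0})$ succeeds with probability $\alpha_{n}(\kappa)$. This is the method of Ulrich and Wood \cite{ulrich,wood}, and on the circle that of Best and Fisher \cite{best}. It is proved in \cite{power} that $\alpha_{n}$ is non-increasing, that
\[
\lim_{\kappa\to\infty}\alpha_{n}(\kappa)=L_{n}:=\frac{\Gamma\left(\frac{n+1}{2}\right)}{2\sqrt{\pi}}\left(\frac{2e}{n}\right)^{n/2},
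\]
and that $L_{n}$ increases from $L_{1}=0.6577\ldots$ to the limit $1/\sqrt{2}$. We use these facts freely.

\subsection{M\"obius proposals}

For $z\in\R^{n+1}$ with $|z|<1$, let $\tau_{z}$ be the map of the sphere which adds $\tanh^{-1}|z|$ to the hyperbolic coordinate about $z/|z|$, with $\tau_{0}$ the identity. If $x_{\parallel}$ and $x_{\perp}$ are the components of $x$ along and orthogonal to $z$, then
\begin{equation}
\tau_{z}(x)=\frac{z+x_{\parallel}+\sqrt{1-|z|^{2}}\,x_{\perp}}{1+z^{\top}x},\qquad J_{z}(x):=\frac{\mathrm{d}(\tau_{z})_{\#}\pi_{0}}{\mathrm{d}\pi_{0}}(x)=\frac{(1-|z|^{2})^{n/2}}{(1-z^{\top}x)^{n}}.\label{eq:mobius}
\end{equation}
The maps $\tau_{z}\circ O$, with $O$ orthogonal, form the M\"obius group of the sphere, and the $J_{z}$ are the spherical Cauchy densities of Kato and McCullagh \cite{kato}.

A \emph{M\"obius sampler} consists of one probability measure $\nu$ on $\mathbb{S}^{n}$, the \emph{base law}, and a M\"obius map $g_{\kappa}$ for each $\kappa\geq0$. To sample $\pi_{\kappa}$, it proposes $g_{\kappa}(Y)$ with $Y\sim\nu$. No regularity is asked of $\nu$ or of $\kappa\mapsto g_{\kappa}$. Its acceptance probability can be made at least $a$ at every concentration exactly when
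\begin{equation}
a\,\pi_{\kappa}\leq(g_{\kappa})_{\#}\nu\qquad\text{for all }\kappa\geq0.\label{eq:feasible}
\end{equation}
Let $\AM_{n}$ be the supremum of such $a$ over all M\"obius samplers. Let $\AT_{n}$ be the supremum over \emph{translation samplers}, for which each $g_{\kappa}$ is a translation of $\Psi$, i.e.\ some $\tau_{z}$ with $z$ parallel to $\mu$.

The Ulrich--Wood sampler has $\nu=\pi_{0}$ and $g_{\kappa}=\tau_{r\mu}$, so $L_{n}\leq\AT_{n}\leq\AM_{n}$. Its translation is optimal for that base law \cite{power}. Conversely, once the maps are fixed, the best base law is the normalised upper envelope of the pulled-back targets, which is Shtarkov's construction \cite{shtarkov}. We optimise over the base law and the maps together, a problem for which we know of no earlier results. The minimax bounds for rejection sampling in \cite{achddou,chewi} concern a different question, the cost of learning an unknown target from queries.

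\subsection{Optimal efficiency}

Write $|B|$ for the Lebesgue measure of $B\subset\R$.

\begin{thm}
For every $n\geq1$,
\[
0.81<\AT_{n}\leq\AM_{n}<0.858.
\]
The optimum over translation samplers is attained, and is given by
\[
\frac{1}{\AT_{n}}=M_{n}:=\int_{0}^{\infty}\sup_{\kappa\geq0}\left|\left\{ \psi:p_{\kappa}(\psi)>y\right\} \right|\dd y.
\]
In high dimension,
\[
\lim_{n\to\infty}\AT_{n}=\lim_{n\to\infty}\AM_{n}=\left(1+\frac{\log2}{\sqrt{2\pi e}}\right)^{-1}=0.85636\ldots.
\]
\end{thm}

\begin{proof}
We prove the exact formula first, then the two uniform bounds, and then the limit. Throughout, $Z$ is a standard normal variable and $\varphi$ is its density.

All of the lower bounds on cost start from the same observation. Suppose that (\ref{eq:feasible}) holds, and let $f_{\kappa}$ be the density of $(g_{\kappa}^{-1})_{\#}\pi_{\kappa}$. Partitioning the sphere according to the largest $f_{\kappa}$ gives
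\begin{equation}
\frac{1}{a}\geq\int\max_{\kappa\in K}f_{\kappa}\dd\pi_{0}\qquad\text{for every finite }K\subset[0,\infty).\label{eq:envelope}
\end{equation}
The right-hand side does not change if one M\"obius map is applied to all of these laws.

\step{Level intervals.} For each $w>0$ there is a unique interval $[\psi_{1},\psi_{2}]$ of length $w$ with $p_{\kappa}(\psi_{1})=p_{\kappa}(\psi_{2})$. We call it a \emph{level interval}, and denote the common value by $p_{\kappa}^{*}(w)$. Thus $p_{\kappa}^{*}$ is the decreasing rearrangement of $p_{\kappa}$, and
\[
p_{\kappa}^{*}(0)=c_{n}/\alpha_{n}(\kappa),\qquad p_{0}^{*}(w)=c_{n}\left(\cosh(w/2)\right)^{-n}.
\]
We claim the following.
\begin{enumerate}
\item[(i)] For fixed $w$ and $x$, the ratio $p_{\kappa}(\psi_{1}(\kappa,w)+x)/p_{\kappa}^{*}(w)$ is non-decreasing in $\kappa$ if $x\in[0,w]$, and non-increasing otherwise.
\item[(ii)] If $\kappa<\tilde{\kappa}$, then $p_{\tilde{\kappa}}^{*}(w)/p_{\kappa}^{*}(w)$ is strictly decreasing in $w$.
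\end{enumerate}
With $t=\tanh\psi$, one has $\partial_{\kappa}\log p_{\kappa}=t-(\log Z_{n})'$ and
\[
\partial_{\psi}\log p_{\kappa}=\sigma(t):=\kappa(1-t^{2})-nt.
\]
Put $t_{i}=\tanh\psi_{i}$. Then $t_{1}<r<t_{2}$ and $\sigma(t_{1})>0>\sigma(t_{2})$, so
\[
\Delta:=\frac{\sigma(t_{1})-\sigma(t_{2})}{t_{2}-t_{1}}=n+\kappa(t_{1}+t_{2})>0.
\]
The implicit function theorem, applied to $p_{\kappa}(\psi_{1})=p_{\kappa}(\psi_{1}+w)$, shows that $\psi_{1}$ is smooth, with $\partial_{\kappa}\psi_{1}=1/\Delta$. Let $t=\tanh(\psi_{1}+x)$. The logarithmic derivative in $\kappa$ of the ratio in (i) is $t+\sigma(t)/\Delta$ plus a term free of $t$. This quadratic vanishes at $t_{1}$ and $t_{2}$, so it equals $\kappa(t-t_{1})(t_{2}-t)/\Delta$, which proves (i).

Taking $t=r$, where $\sigma$ vanishes, we obtain
\begin{equation}
R:=\partial_{\kappa}\log\frac{p_{\kappa}^{*}(0)}{p_{\kappa}^{*}(w)}=\frac{\kappa(r-t_{1})(t_{2}-r)}{\Delta}.\label{eq:R}
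\end{equation}
For $\kappa>0$ this can be written as
\[
\frac{1}{R}=\frac{1}{r-t_{1}}+\frac{n+\kappa(r+t_{1})}{\kappa(r-t_{1})(t_{2}-r)},\qquad\text{where }n+\kappa(r+t_{1})=\frac{\sigma(t_{1})}{r-t_{1}}>0.
\]
As $w$ grows, $t_{1}$ decreases and $t_{2}$ increases. Hence $R$ is strictly increasing in $w$, which proves (ii).

\step{The optimal translation sampler.} For finite $K$, put
\[
M(K)=\int_{0}^{\infty}\max_{\kappa\in K}\left|\{p_{\kappa}>y\}\right|\dd y=\int_{0}^{\infty}\max_{\kappa\in K}p_{\kappa}^{*}(w)\dd w.
\]
By continuity in $\kappa$ and monotone convergence, $M_{n}=\sup_{K}M(K)$. A union of sets is at least as large as each of them, so the layer-cake formula gives
\begin{equation}
\int_{\R}\max_{\kappa\in K}p_{\kappa}(\xi+\theta_{\kappa})\dd\xi\geq M(K)\qquad\text{for all shifts }(\theta_{\kappa}).\label{eq:layer}
\end{equation}
With (\ref{eq:envelope}), this yields $1/\AT_{n}\geq M_{n}$. In particular, $M_{n}\leq1/L_{n}<2$.

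We now construct shifts which give equality in (\ref{eq:layer}). The functions $p_{\kappa}^{*}$ all integrate to $1$. By (ii), any two of them therefore cross exactly once, and the one with larger $\kappa$ is larger for small $w$. Hence there are
\[
\min K=\kappa_{1}<\dots<\kappa_{k}=\max K\text{ in }K,\qquad\infty=w_{0}>w_{1}>\dots>w_{k}=0,
\]
such that $p_{\kappa_{j}}^{*}=\max_{K}p_{\kappa}^{*}$ on $(w_{j},w_{j-1})$. Set $q_{1}=p_{\kappa_{1}}$. For $1\leq j<k$, let $I_{j}$ be the level interval of $q_{j}$ of length $w_{j}$, and let $q_{j+1}$ be the translate of $p_{\kappa_{j+1}}$ which also has $I_{j}$ as a level interval. Put $I_{0}=\R$ and $I_{k}=\emptyset$.

The level intervals of $q_{j}$ are nested, so $I_{j}\subset I_{j-1}$. Since $p_{\kappa_{j}}^{*}(w_{j})=p_{\kappa_{j+1}}^{*}(w_{j})$, claim (i) gives $q_{j+1}\geq q_{j}$ on $I_{j}$ and $q_{j+1}\leq q_{j}$ elsewhere. Thus $\max_{i}q_{i}=q_{j}$ on $I_{j-1}\setminus I_{j}$, and
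\[
\int_{\R}\max_{i}q_{i}=\sum_{j=1}^{k}\int_{w_{j}}^{w_{j-1}}p_{\kappa_{j}}^{*}(w)\dd w=M(K).
\]
Any remaining $\kappa\in K$ lies in some $(\kappa_{j},\kappa_{j+1})$, and we translate $p_{\kappa}$ so that $I_{j}$ is one of its level intervals. As $p_{\kappa}^{*}(w_{j})\leq p_{\kappa_{j}}^{*}(w_{j})$, claim (i) places this translate below $q_{j+1}$ on $I_{j}$ and below $q_{j}$ elsewhere. Equality in (\ref{eq:layer}) follows.

To treat all $\kappa$ at once, consider
\[
\Theta_{\kappa}=\left\{ \theta\in\R:\int\max\{p_{0},p_{\kappa}(\cdot+\theta)\}\leq M_{n}\right\} .
\]
This set is non-empty by the construction, and compact because $M_{n}<2$. For each finite $K\ni0$, the families $(\theta_{\kappa})\in\prod_{\kappa\geq0}\Theta_{\kappa}$ with $\int\max_{K}p_{\kappa}(\cdot+\theta_{\kappa})\leq M_{n}$ form a closed set. It is non-empty because the construction leaves $p_{0}$ unshifted. These sets have the finite intersection property, so by Tychonoff's theorem one family belongs to all of them.

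For that family, let $F=\sup_{\kappa\geq0}p_{\kappa}(\cdot+\theta_{\kappa})$. A supremum of continuous functions on $\R$ equals the supremum of a countable subfamily, so $\int F\leq M_{n}$. Equality holds by (\ref{eq:layer}). The rotationally symmetric base law under which $\Psi$ has density $F/M_{n}$ then satisfies (\ref{eq:feasible}) with $a=1/M_{n}$. Hence $\AT_{n}=1/M_{n}$, and this value is attained.

\step{Decay of the rearranged densities.} To estimate $M_{n}$, we show that
\begin{equation}
p_{\kappa}^{*}(w)\leq\frac{p_{0}^{*}(w)}{\alpha_{n}(\kappa)}\exp\left(-\frac{ns}{2}\tanh^{2}\frac{w}{2}\right).\label{eq:decay}
\end{equation}
Fix $\kappa>0$, and put
\begin{gather*}
u=\frac{r-t_{1}}{1-s},\qquad v=\frac{t_{2}-r}{1-s},\qquad P=uv,\qquad S=u-v,\\
\beta=r(1-s),\qquad Q=\frac{(1-s)\Delta}{n}=1+s-\beta S.
\end{gather*}
The function $\kappa t+\frac{n}{2}\log(1-t^{2})$ is maximal at $r\geq0$, and its second derivative decreases in $|t|$. It therefore falls at least as quickly to the right of $r$ as to the left, so $S\geq0$. Also $t_{1}>-1$ gives $S<u<1/(1-r)$. Consequently $1-r<Q\leq1+s$, and $\gamma:=(1-s)/Q$ lies in $(0,2)$. By (\ref{eq:R}),
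\[
R=\frac{r(1-s)^{2}P}{Q}\geq nrr'P.
\]
Integration in $\kappa$ will thus give (\ref{eq:decay}) once we show that $P\geq\tanh^{2}(w/2)$.

Let $V(y)=1-2ry-(1-s)y^{2}$, so that $1-t^{2}=(1-s)V(y)$ when $t=r+(1-s)y$. One has $\sigma(t_{1})=nu(Q-\beta v)$ and $\sigma(t_{2})=-nv(Q+\beta u)$. From $\sigma(t_{1})\partial_{w}\psi_{1}=\sigma(t_{2})\partial_{w}\psi_{2}$ and $\partial_{w}(\psi_{2}-\psi_{1})=1$, we get
\[
\partial_{w}u=\frac{v(Q+\beta u)V(-u)}{(u+v)Q},\qquad\partial_{w}v=\frac{u(Q-\beta v)V(v)}{(u+v)Q}.
\]
Writing $Y=rP$ and expanding gives
\[
(u+v)\,\partial_{w}P=S^{2}+2P(1-P)-2YS+2Y^{2}+\gamma Y\left(4Y-S-(1-s)PS\right).
\]
Moreover, $(u+v)\sqrt{P}=\sqrt{4P^{2}+PS^{2}}\leq2P+S^{2}/4$. For $P\leq1$ it follows that
\[
(u+v)\left(\partial_{w}P-\sqrt{P}(1-P)\right)\geq\frac{3+P}{4}S^{2}-2YS+2Y^{2}+\gamma Y\left(4Y-(1+P)S\right).
\]
The right-hand side is a quadratic form in $(S,Y)$ which is affine in $\gamma$. Its discriminant is $-2-2P<0$ at $\gamma=0$, and $4P^{2}+6P-14<0$ at $\gamma=2$. It is therefore non-negative, and so $\partial_{w}\tanh^{-1}\sqrt{P}\geq1/2$ while $P<1$. Since $P$ increases from $0$ with $w$, we conclude that $P\geq\tanh^{2}(w/2)$ for all $w$.

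Taking the supremum over $\kappa$ in (\ref{eq:decay}) and integrating in $w$, we arrive at
\begin{equation}
M_{n}\leq\E_{\pi_{0}}\left[\exp\sup_{0\leq s<1}\left\{ \log\frac{1}{\alpha_{n}}-\frac{nsT^{2}}{2}\right\} \right].\label{eq:Mbound}
\end{equation}

\step{The height of the mode.} Put $\lambda_{n}=\log(1/L_{n})-1/4$. We next show that
\begin{equation}
\log\frac{1}{\alpha_{n}}\leq\frac{s}{4}+\begin{cases}
\min\{\lambda_{1},3s^{2}/8\}, & n=1,\\
\min\{\lambda_{n},s/4\}, & n\geq2.
\end{cases}\label{eq:height}
\end{equation}
The method is comparison for a Riccati equation, as is usual for ratios of Bessel functions (see e.g.\ \cite{segura}). Let $m=\E_{\pi_{\kappa}}[T]$ and $c=r-m$, so that $c=-(\log\alpha_{n})'$. Since $m'$ is the variance of $T$ and $\E_{\pi_{\kappa}}[\sigma(T)]=0$, one has $m'=1-m^{2}-nm/\kappa$. Equivalently,
\[
c'=r'-c\left(r+r^{-1}-c\right).
\]
Given a polynomial $H$, set $\bar{c}=rr'H(s)$. Differentiation gives
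\[
(\bar{c}-c)'+\left(r+r^{-1}-c-\bar{c}\right)(\bar{c}-c)=\frac{r'\,\mathcal{R}[H]}{n(1+s)^{2}},
\]
where
\begin{align*}
\mathcal{R}[H]={} & s(1-s)^{2}(1+s)\left(2\frac{\mathrm{d}H}{\mathrm{d}s}-H^{2}\right)+\left((1-s)^{3}-4s(1-s^{2})\right)H\\
 & +n(1+s)^{2}\left((1+s)H-1\right).
\end{align*}
Both $c$ and $\bar{c}$ vanish at $\kappa=0$. The coefficient of $\bar{c}-c$ is positive near $\kappa=0$, so the integrating factor stays bounded there. Hence, if $\mathcal{R}[H]$ has one sign on $[0,1]$, then $\bar{c}-c$ has that sign. As $\frac{\mathrm{d}}{\mathrm{d}s}\log(1/\alpha_{n})=c/(2rr')$, this derivative is at most $H/2$ when $\mathcal{R}[H]\geq0$, and at least $H/2$ when $\mathcal{R}[H]\leq0$.

We make three choices of $H$. For $H=1/2$,
\[
2\mathcal{R}[H]\leq(1-s)^{3}-n(1+s)^{2}(1-s)\leq0,
\]
and integration over $[s,1)$ gives $\log(1/\alpha_{n})\leq s/4+\lambda_{n}$. For the other two choices we use $s^{3}\geq s^{2}/2-s/16$. If $n\geq2$ and $H=1$, then
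\[
\mathcal{R}[H]\geq1-6s+8s^{2}+6s^{3}-s^{4}\geq1-6s+8s^{2}+5s^{3}\geq1-\tfrac{101}{16}s+\tfrac{21}{2}s^{2}>0.
\]
If $n=1$ and $H=(1+3s)/2$, then
\begin{align*}
\frac{4\mathcal{R}[H]}{s} & =7-33s+30s^{2}+50s^{3}+3s^{4}-9s^{5}\\
 & \geq7-33s+30s^{2}+44s^{3}\geq7-\tfrac{143}{4}s+52s^{2}>0.
\end{align*}
In both cases the final quadratic has negative discriminant. Integration over $[0,s]$ completes the proof of (\ref{eq:height}).

\step{The uniform lower bound on $\AT_{n}$.} First let $n=1$, for which $\lambda_{1}=0.16893\ldots>1/6$. Under $\pi_{0}$, the variable $C=1-2T^{2}$ is the cosine of a uniform angle. By (\ref{eq:height}), the supremum in (\ref{eq:Mbound}) is at most
\[
\sup_{s}\left\{ \frac{sC}{4}+\min\left\{ \lambda_{1},\frac{3s^{2}}{8}\right\} \right\} \leq\lambda_{1}+W,\qquad W=\max\left\{ \frac{C}{4},\frac{C}{6}\right\} .
\]
This inequality is immediate when $C\geq0$ or $s\geq2/3$. In the remaining case, convexity on $[0,2/3]$ gives $sC/4+3s^{2}/8\leq(C+1)/6$. Since $W\leq1/4$, we have $e^{W}\leq1+W+0.55W^{2}$, and so
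\[
M_{1}\leq e^{\lambda_{1}}\left(1+\frac{1}{12\pi}+0.55\cdot\frac{13}{576}\right)<1.231.
\]

Now let $n\geq2$, so that $\lambda_{n}\leq\lambda:=\lambda_{2}=\log4-5/4$, and put $x=\sqrt{n}|T|$. The piecewise linear function $s/4+\min\{\lambda,s/4\}-sx^{2}/2$ is maximal at some $s\in\{0,4\lambda,1\}$. The supremum in (\ref{eq:Mbound}) is therefore at most
\[
\Lambda(x)=\begin{cases}
\lambda+1/4-x^{2}/2, & x^{2}\leq1/2,\\
2\lambda(1-x^{2})_{+}, & x^{2}\geq1/2.
\end{cases}
\]
By convexity of the exponential, $e^{\Lambda}-1\leq1.221\Lambda$ for $0\leq\Lambda\leq\lambda+1/4$. The density of $\sqrt{n}|T|$ is $2c_{n}n^{-1/2}(1-x^{2}/n)^{n/2-1}$, which is at most $\sqrt{2/\pi}$ because $\Gamma(\frac{n+1}{2})\leq\sqrt{n/2}\,\Gamma(\frac{n}{2})$. Thus
\[
M_{n}\leq1+1.221\sqrt{\frac{2}{\pi}}\int_{0}^{1}\Lambda(x)\dd x=1+1.221\sqrt{\frac{2}{\pi}}\left(\frac{\sqrt{2}}{12}+\frac{4-\sqrt{2}}{3}\lambda\right)<1.231.
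\]
In every dimension, then, $\AT_{n}>1/1.231>0.81$.

\step{The uniform upper bound on $\AM_{n}$.} Suppose that a M\"obius sampler satisfies (\ref{eq:feasible}). Take $K=\{0,\kappa\}$ in (\ref{eq:envelope}) and apply $g_{\kappa}$ to both laws. For some $z$, this gives
\[
\frac{1}{a}\geq\int\max\left\{ J_{z},\frac{\mathrm{d}\pi_{\kappa}}{\mathrm{d}\pi_{0}}\right\} \dd\pi_{0}.
\]
The superlevel sets of both functions are spherical caps, and a union of two caps of given sizes is smallest when they are concentric. Replacing $z$ by $|z|\mu$ therefore cannot increase the integral. Now (\ref{eq:layer}) applies, and
\begin{equation}
\frac{1}{a}\geq M(\{0,\kappa\})=1+\int_{0}^{\infty}\left(p_{\kappa}^{*}-p_{0}^{*}\right)_{+}\dd w.\label{eq:twopoint}
\end{equation}

As $\kappa\to\infty$, (\ref{eq:centred}) shows that $p_{\kappa}(\psi_{0}+\xi)$ tends to $c_{n}L_{n}^{-1}\exp(-\frac{n}{2}(e^{-2\xi}-1+2\xi))$. The two points with $e^{-2\xi}=we^{\pm w}/\sinh w$ are at distance $w$. At both of them this limit equals $c_{n}L_{n}^{-1}e^{-nD}$, where, with $h=w/2$ and $y=h\coth h$,
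\[
D=\frac{1}{2}\left(w\coth w-1+\log\frac{\sinh w}{w}\right)=\log\cosh h+\frac{1}{2}\left(y-1-\log y+\frac{h^{2}}{y}\right).
\]
Since $0\leq y-1\leq h^{2}$, we have $y-1-\log y\leq(y-1)^{2}/y\leq h^{2}(y-1)/y$. Hence $D\leq\log\cosh h+h^{2}/2$. By unimodality, $p_{\kappa}^{*}(w)$ is at least the smaller of the values of $p_{\kappa}$ at any two points at distance $w$, so
\[
\liminf_{\kappa\to\infty}p_{\kappa}^{*}(w)\geq L_{n}^{-1}e^{-nh^{2}/2}p_{0}^{*}(w).
\]
Apply Fatou's lemma to (\ref{eq:twopoint}), use $p_{0}^{*}(w)\geq c_{n}e^{-nh^{2}/2}$, and substitute $x=\sqrt{n}h$. The result is
\begin{equation}
\frac{1}{a}-1\geq\frac{2c_{n}}{\sqrt{n}}\int_{0}^{\sqrt{\log2}}\left(L_{n}^{-1}e^{-x^{2}}-e^{-x^{2}/2}\right)\dd x.\label{eq:gausstwo}
\end{equation}

Let $\omega(x)=\log\Gamma(x)-(x-\frac{1}{2})\log x+x-\frac{1}{2}\log2\pi$ be the remainder in Stirling's formula. For $x>0$ it satisfies $\frac{1}{12x}-\frac{1}{360x^{3}}<\omega(x)<\frac{1}{12x}$ (Section 5.11(ii) of \cite{dlmf}). With $\omega_{n}=\omega(n/2)$, this gives $\frac{13}{90n}<\omega_{n}<\frac{1}{6}$ and $\omega(n)<0.6\,\omega_{n}$. By the definition of $L_{n}$ and the duplication formula,
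\[
\frac{c_{n}}{L_{n}}=\sqrt{\frac{n}{\pi}}\,e^{-\omega_{n}},\qquad c_{n}=\sqrt{\frac{n}{2\pi}}\,e^{\omega(n)-2\omega_{n}}.
\]
The right-hand side of (\ref{eq:gausstwo}) is thus at least $P_{1}e^{-\omega_{n}}-P_{0}e^{-1.4\omega_{n}}$, where
\[
P_{1}=\Prob(Z^{2}\leq2\log2)=0.76096\ldots,\qquad P_{0}=\Prob(Z^{2}\leq\log2)=0.59490\ldots.
\]
This expression increases with $\omega_{n}\in[0,1/6]$, because $1.4P_{0}e^{-1/15}>0.77>P_{1}$. Therefore $1/a\geq1+P_{1}-P_{0}>1.166$, and $\AM_{n}<0.858$.

\step{A sampler which attains the limit.} Keep the Ulrich--Wood translations, and take the base density proportional to $\sup_{\kappa}p_{\kappa}(\psi_{0}(\kappa)+\cdot)$. By (\ref{eq:centred}),
\[
\frac{1}{\AT_{n}}\leq\E_{\pi_{0}}\left[\sup_{0\leq s<1}\frac{e^{-n\chi(rT)}}{\alpha_{n}}\right],\qquad\alpha_{n}=\E_{\pi_{0}}\left[e^{-n\chi(rT)}\right].
\]
As $n\to\infty$, the variable $\sqrt{n}T$ converges in law to $Z$. Also $n\chi(rx/\sqrt{n})\to sx^{2}/2$, uniformly for $r\in[0,1]$ and bounded $x$. Hence $\alpha_{n}\to(1+s)^{-1/2}$ for each fixed $s$. This convergence is uniform, since $\alpha_{n}$ is monotone in $s$ and $L_{n}\to1/\sqrt{2}$. The supremum above is bounded by $1/L_{1}$, and so
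\begin{equation}
\limsup_{n\to\infty}\frac{1}{\AT_{n}}\leq\int_{\R}\sup_{1\leq b\leq\sqrt{2}}b\,\varphi(bx)\dd x=1+\varphi(1)\log2.\label{eq:limit}
\end{equation}
To evaluate the integral, note that the integrand is $\sqrt{2}\varphi(\sqrt{2}x)$ for $|x|\leq1/\sqrt{2}$, is $\varphi(x)$ for $|x|\geq1$, and is $\varphi(1)/|x|$ in between. The first two pieces have total mass $1$.

\step{A Gaussian inequality.} The matching bound must allow each concentration its own axis. For this we need the following fact. Let $N\geq1$, $\eta>0$ and $\ell=N\eta\leq\frac{1}{2}\log2$. For $0\leq j\leq N$, let $G_{j}$ be a Gaussian density on $\R^{2N}$ with arbitrary mean and with precision matrix $I+(e^{2j\eta}-1)\mu_{j}\mu_{j}^{\top}$, where the $\mu_{j}$ are arbitrary unit vectors. Then
\begin{equation}
\int\max_{j}G_{j}\geq1+2\varphi(1)(\ell-\eta).\label{eq:gauss}
\end{equation}
The idea is that the conditional scales along $\mu_{N}$ either fill their range or leave a gap. In the second case one of the laws is narrow in some other direction, and this compensates for the gap.

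Use coordinates $(x,y)$, with $x$ along $\mu_{N}$ and $y\in\mu_{N}^{\perp}$. Under $G_{j}$, the conditional law of $x$ given $y$ is normal, with precision
\[
e^{2b_{j}}:=1+(e^{2j\eta}-1)(\mu_{j}^{\top}\mu_{N})^{2}.
\]
Thus $0\leq b_{j}\leq j\eta$, $b_{0}=0$ and $b_{N}=\ell$. Let $\gamma_{j}$ denote the marginal law of $y$, and also its density. Its covariance differs from the identity by a matrix of rank at most one. Comparing determinants shows that its standard deviation in the exceptional direction is $e^{-(j\eta-b_{j})}$.

For fixed $y$, the layer-cake argument shows that moving every conditional mean to $0$ cannot increase $\int\max_{j}G_{j}\dd x$. Substituting $u=-\log|x|$ then gives
\begin{equation}
\int\max_{j}G_{j}\geq\iint\max_{j}\gamma_{j}(y)\rho(u-b_{j})\dd u\dd y,\qquad\rho(u)=2e^{-u}\varphi(e^{-u}).\label{eq:logscale}
\end{equation}
The density $\rho$ has its maximum $\rho_{0}=2\varphi(1)$ at $0$, and $\rho''=((e^{-2u}-2)^{2}-3)\rho\geq-3\rho_{0}$. Hence
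\begin{equation}
\rho(u)\geq\rho_{0}\left(1-\tfrac{3}{2}u^{2}\right).\label{eq:rho}
\end{equation}

Let $(b',b'')$ be a longest gap between neighbouring values of the $b_{j}$, and let $\delta=b''-b'$, so that $\eta\leq\delta\leq\ell<0.347$. Let $k$ be the largest index with $k\eta<b''$. Then $b_{k}\leq b'$ and $k\eta\geq b''-\eta$, so $d:=k\eta-b_{k}$ lies in $[\delta-\eta,\ell]$. Let $B\subset\mu_{N}^{\perp}$ be the slab of half-width $e^{-d/2}$ which is centred at the mean of $\gamma_{k}$ and normal to its exceptional direction (any direction, if $d=0$). Since $\gamma_{0}$ has identity covariance, $\gamma_{0}(B)\leq\Prob(|Z|\leq e^{-d/2})$, whereas $\gamma_{k}(B)=\Prob(|Z|\leq e^{d/2})$. By (\ref{eq:rho}),
\[
\gamma_{k}(B)-\gamma_{0}(B)\geq\int_{-d/2}^{d/2}\rho\geq\rho_{0}d\left(1-\frac{d^{2}}{8}\right)\geq0.47(\delta-\eta).
\]

We bound the maximum in (\ref{eq:logscale}) from below by choosing an index for each $(u,y)$. Let $i(u)$ be an index for which $b_{i(u)}$ is nearest to $u$, taking $i(u)=0$ for $u<0$ and $i(u)=N$ for $u>\ell$. Put $\varepsilon=\delta/3$. If $y\notin B$, choose $i(u)$. If $y\in B$, choose $i(u+\varepsilon)$ for $u<b_{k}-\varepsilon$, choose $k$ for $b_{k}-\varepsilon\leq u<b_{k}$, and choose $i(u)$ for $u\geq b_{k}$. The resulting integral equals
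\begin{multline*}
1+\left(\gamma_{k}(B)-\gamma_{0}(B)\right)\int_{-\varepsilon}^{0}\rho\\
+\int_{0}^{\ell}\!\!\int\gamma_{i(u)}(y)\,\rho\left(u-b_{i(u)}-\varepsilon\mathbf{1}\{y\in B,\,u<b_{k}\}\right)\dd y\dd u.
\end{multline*}
The second term is at least
\[
0.47(\delta-\eta)\rho_{0}\varepsilon\left(1-\varepsilon^{2}/2\right)\geq0.155\rho_{0}\delta(\delta-\eta).
\]
In the third term, the square of the argument of $\rho$ is at most
\[
(u-b_{i(u)})^{2}+2\varepsilon(b_{i(u)}-u)_{+}+\varepsilon^{2}.
\]
The average of this expression over any one gap is at most $\delta^{2}/12+\varepsilon\delta/4+\varepsilon^{2}=5\delta^{2}/18$. By (\ref{eq:rho}), the third term is at least
\[
\rho_{0}\ell\left(1-5\delta^{2}/12\right)\geq\rho_{0}\left(\ell-0.145\delta^{2}\right).
\]
The total is at least $1+\rho_{0}(\ell-0.155\delta\eta)$, which proves (\ref{eq:gauss}).

\step{The limit for the full M\"obius group.} Fix $N$, and put $\eta=(\log2)/(2N+2)$ and $s_{j}=r_{j}^{2}=e^{2j\eta}-1<1$ for $0\leq j\leq N$. In dimension $n$, let $\kappa_{j}=nr_{j}/(1-s_{j})$, and take a M\"obius sampler satisfying (\ref{eq:feasible}) with $a=a_{n}\geq\AM_{n}-1/n$. We work along a subsequence on which $\AM_{n}$ tends to its upper limit.

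Write $g_{0}\circ g_{\kappa_{j}}^{-1}\circ\tau_{r_{j}\mu}=\tau_{z_{j}}\circ O_{j}$ and $\mu_{j}=O_{j}\mu$, noting that $z_{0}=0$. By (\ref{eq:centred}), the image of $\pi_{\kappa_{j}}$ under $g_{0}\circ g_{\kappa_{j}}^{-1}$ has density
\[
F_{j}(x)=\frac{J_{z_{j}}(x)}{\alpha_{n}(\kappa_{j})}\exp\left(-n\chi\left(r_{j}\mu_{j}^{\top}\tau_{-z_{j}}(x)\right)\right)\leq\frac{J_{z_{j}}(x)}{L_{1}}
\]
relative to $\pi_{0}$. Here $F_{0}=1$, and (\ref{eq:envelope}) gives $1/a_{n}\geq\int\max_{j}F_{j}\dd\pi_{0}$.

The quantities $\sqrt{n}|z_{j}|$ are bounded. Indeed, let $B$ be the cap on which the hyperbolic coordinate about $z_{j}/|z_{j}|$ exceeds $\frac{1}{2}\tanh^{-1}|z_{j}|$. By symmetry, $\pi_{0}(B)=\int_{B^{c}}J_{z_{j}}\dd\pi_{0}$. If $\sqrt{n}|z_{j}|\to\infty$ along a subsequence, then this common value tends to $0$, and $\int\max\{F_{0},F_{j}\}\dd\pi_{0}\to2$. This contradicts $\liminf a_{n}\geq L_{1}>1/2$.

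After a rotation, the vectors $z_{j}$ and $\mu_{j}$ for $1\leq j\leq N$ lie in the span of the first $2N$ coordinate vectors. Passing to a further subsequence, we may assume that $\sqrt{n}z_{j}\to m_{j}$ and $\mu_{j}\to\bar{\mu}_{j}$. Each $F_{j}$ depends only on $\xi=\sqrt{n}(x_{1},\dots,x_{2N})$, whose density under $\pi_{0}$ converges pointwise to the standard Gaussian density. For fixed $\xi$, (\ref{eq:mobius}) gives
\[
F_{j}\longrightarrow\sqrt{1+s_{j}}\,\exp\left(m_{j}^{\top}\xi-\frac{|m_{j}|^{2}}{2}-\frac{s_{j}}{2}\left(\bar{\mu}_{j}^{\top}(\xi-m_{j})\right)^{2}\right).
\]
Multiplying this limit by the standard Gaussian density gives the Gaussian density with mean $m_{j}$ and precision $I+s_{j}\bar{\mu}_{j}\bar{\mu}_{j}^{\top}$. By Fatou's lemma and (\ref{eq:gauss}),
\[
\liminf_{n\to\infty}\frac{1}{\AM_{n}}\geq1+\frac{N-1}{N+1}\,\varphi(1)\log2.
\]
Finally, let $N\to\infty$ and compare with (\ref{eq:limit}). Since $\AT_{n}\leq\AM_{n}$ and $\varphi(1)=1/\sqrt{2\pi e}$, both limits are as stated.
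\end{proof}

\subsection{Comments and outlook}
\begin{enumerate}
\item In the worst case, the Ulrich--Wood sampler uses $1/L_{n}\in(1.414,1.521)$ proposals on average. The proof shows that a better base law brings this below $1.231$ in every dimension, and that no M\"obius sampler brings it below $1.166$ in any dimension.
\item The lower bounds on cost hold for any exact procedure which inspects independent draws $Y_{1},Y_{2},\dots$ from $(g_{\kappa})_{\#}\nu$ up to a (possibly randomised) stopping time $N$ and returns one of them. Indeed,
\[
\pi_{\kappa}(B)\leq\sum_{i\geq1}\Prob(N\geq i,\,Y_{i}\in B)=\E[N]\,(g_{\kappa})_{\#}\nu(B),
\]
so (\ref{eq:feasible}) holds with $1/a=\sup_{\kappa}\E[N]$.
\item The limiting constant has a simple source. For large $n$, the variable $\Psi$ is nearly normal with variance $1/(n(1+s))$, so its spread shrinks by a factor of $\sqrt{2}$ as $\kappa$ runs from $0$ to $\infty$. A translation follows the mode but cannot change the spread. Covering all of these normal laws by a multiple of the widest one costs $\sqrt{2}$, whereas their upper envelope costs $1+\log2/\sqrt{2\pi e}$.
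\item The theorem counts proposals only. The optimal base law is obtained by compactness, and no claim is made about the cost of drawing from it. Proposals whose shape is rebuilt for each $\kappa$, as in \cite{raim}, fall outside the class studied here.
\item We have not determined whether $\AT_{n}=\AM_{n}$ for finite $n$, or whether these sequences increase with $n$.
\end{enumerate}

\section{Acknowledgements}

The question studied here was prompted by Power's description of the Ulrich--Wood proposal as a hyperbolic translation \cite{power}. The coordinate $\Psi$, the formula for $\alpha_{n}$ and the constants $L_{n}$ are taken from that note. The level-set inequality (\ref{eq:layer}), its version for spherical caps and the stopping-time bound in the second comment are classical arguments.

\end{document}
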